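# The Exact Correlation Threshold for Learning Networked Dynamical Systems under Latent Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how strongly the noise at the observed nodes of a symmetric linear networked dynamical system (NDS) can be correlated before the graph linking them is lost. The condition of Santos, Rente, Seabra and Moura tolerates departures from flat noise of the order of the smallest edge weight. For departures confined to the observed nodes, we find the exact limit. Let $\rho$ be the spectral radius and $\theta=(1-\sqrt{1-\rho^2})/2$. Given the flat background noise, the observed subnetwork is identifiable whenever the normalized noise covariance of the observed nodes has no eigenvalue below $\theta$. This holds for all weights, all degrees and any number of latent nodes. At every level below $\theta$, we construct one noise covariance under which *all graphs on the observed nodes generate the same observed process*. If the noise variance is unknown, the level $1/2$ suffices, and no smaller level works for all $\rho$. We also find the exact intervention power that restores identifiability.

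## Introduction

The time series at two nodes of an NDS can be dependent because the nodes interact, because latent nodes connect them, or because their noise inputs are correlated. Structure identification must tell the first cause from the other two.

Santos et al. (2024a) showed that this is possible if the noise covariance $\Sigma_x$ has constant diagonal and is nearly *flat*:

$$
\frac{{\sf Osc}({\sf Off}(\Sigma_x))}{\sigma^2_{\sf gap}}\le \frac{A^+_{\min}(1-\rho^2)}{2\rho(1+\rho^2)}. \tag{1}
$$

The numerator on the left is the range of the off-diagonal entries. The gap $\sigma^2_{\sf gap}$ is the diagonal entry minus the largest off-diagonal one, and $A^+_{\min}$ is the smallest nonzero interaction weight.

Suppose the observed nodes share a disturbance that gives their noises pairwise correlation $r$, and all other noise pairs are uncorrelated. If some node has $d$ neighbors, then $A^+_{\min}\le\rho/d$, so (1) requires $r\le 1/(2d+1)$. We prove that, for a given noise variance, the true limit is

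$$
r^\star=\frac{1+\sqrt{1-\rho^2}}{2}.
$$

For $\rho=0.8$ and $d=25$, condition (1) requires $r<0.005$, whereas $r^\star=0.8$.

We establish three results: *i)* a construction in which, just past the threshold, the data carry no information about the graph (Theorem 1); *ii)* identifiability up to and including the threshold, for an arbitrary unknown correlation pattern among the observed nodes (Theorem 2); *iii)* consistent recovery strictly inside the threshold, with a sample size independent of the number of latent nodes (Theorem 3).

## Related Work

Graph learning under partial observability and white noise is surveyed by Matta, Santos and Sayed (2020). Chen, Wang and Shen (2022) recover a symmetric interaction matrix from the first and third lag moments, and Machado et al. (2023) build separable features on this identity. Santos et al. (2024a,b) bound the error of that estimator under colored noise and obtain (1). We know of no published weakening of (1) for this model.

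Other identifiability results need different hypotheses. Geiger et al. (2015) assume generic parameters and no more latent than observed nodes, together with either independent non-Gaussian noise or no feedback into the latent nodes. Veedu and Salapaka (2023) represent correlations by added latent agents. Vicente and Salehkaleybar (2026) take the graph and a diagonal diffusion matrix as given.

The closest method is that of Hayden, Yuan and Gonçalves (2017). They prove uniqueness for minimal, minimum-phase networks with independent sources, and give a counterexample without minimum phase. They use the description of equivalent minimal systems by a similarity and a Lyapunov equation, due to Anderson (1969) and Glover and Willems (1974). We use this description too. Our additions are a proof that minimality is automatic above the threshold, and a quadratic inequality that excludes every nontrivial similarity. Our construction uses the classical device of cancelling poles against spectral zeros.

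## Problem Formulation

Consider the stationary NDS

$$
\mathbf y(n+1)=A\mathbf y(n)+\mathbf x(n+1)
$$

on $N$ nodes, with i.i.d. noise $\mathbf x(n)\sim\mathcal N(0,\Sigma_x)$. Only $S=\{1,\dots,m\}$ is observed. Put $C=[I_m\ \ 0]$ and $M_S=CMC^\top$. The lag moments are

$$
R_k=A^kR_0,\qquad R_0=\sum_{i\ge0}A^i\Sigma_xA^i.
$$

Knowing the observed law amounts to knowing $[R_k]_S$ for all $k\ge0$.

**Assumption 1 (Network).** $A$ is symmetric and nonnegative, and $A\mathbf 1=\rho\mathbf 1$ with $0<\rho<1$.

**Assumption 2 (Flat Background).** For some $\beta\ge0$, $\sigma^2>0$ and $m\times m$ matrix $K\succ0$,

$$
\Sigma_x=\beta\mathbf 1\mathbf 1^\top+\sigma^2\operatorname{diag}(K,I). \tag{2}
$$

The choice $K=I$ is the flat noise of Santos et al. Their homogeneity and distinguishability assumptions hold whenever $K$ is a correlation matrix.

We regard $\rho$ and $\beta$ as given, and $N$, $A$, $K$ as unknown. The offset adds $\beta\rho^k(1-\rho^2)^{-1}\mathbf 1\mathbf 1^\top$ to $R_k$ for every network. It can therefore be subtracted, and the proofs take $\beta=0$.

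**Definition 1.** A class of systems is *identifiable* if any two members with the same observed law, of equal or different sizes, have the same $A_S$. An estimator is *structurally consistent* for a system if some threshold separates its entries at connected pairs from those at disconnected pairs, the former lying above it, with probability tending to one.

Throughout, let

$$
\theta=\theta(\rho)=\frac{1-\sqrt{1-\rho^2}}2,\qquad \lambda_0=\sqrt{\frac{\theta}{1-\theta}}.
$$

Since $\rho=2\sqrt{\theta(1-\theta)}$, we have

$$
\omega(x):=\theta+(1-\theta)x^2=\rho|x|+(1-\theta)(|x|-\lambda_0)^2. \tag{3}
$$

We write $\|\cdot\|$ for the operator norm, $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$, and $\|\cdot\|_F$ for the associated norm.

## Loss of Structure under Strong Correlation

We first build a three-node system in which the self-weight of the observed node can vary without changing its law.

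**Lemma 1.** Let $0<s<\theta$. There are $\alpha,a_0\in(0,\rho)$, $v>0$ and matrices

$$
M(\epsilon)=\begin{pmatrix}a_0-\epsilon&b_1&b_2\\ b_1&\mu_1&0\\ b_2&0&\mu_2\end{pmatrix},
$$

with $b_i,\mu_i$ analytic in $\epsilon$ near $0$, such that:

*i)* with interaction matrix $M(\epsilon)$ and noise covariance $\operatorname{diag}(s,1,1)$, the first node has autocovariance $v\alpha^k/(1-\alpha^2)$;

*ii)* at $\epsilon=0$, we have $0<b_i<\delta$ and $0<\mu_i<\rho-\delta$, where $\delta=(\rho-a_0)/2$.

*Proof.* Fix $\alpha$ with $2\sqrt{s(1-s)}<\alpha<\rho$. The quadratic $(1-s)\mu^2-\alpha\mu+s$ has two simple real roots $z_1<z_2$. They lie in $(0,\alpha)$, because the quadratic is positive at both endpoints and has its vertex between them.

For small $t=(t_1,t_2)$, put $v=s/(1-t_1-t_2)$ and consider

$$
\frac{\mu_i(\alpha-\mu_i)}{1-\mu_i^2}=v\Big(1+\sum_{j=1}^2\frac{t_j\mu_i\mu_j}{1-\mu_i\mu_j}\Big),\qquad i=1,2. \tag{4}
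$$

At $t=0$ these equations decouple, and $z_i$ is a simple root of the $i$th. The implicit function theorem gives an analytic solution with $\mu_i(0)=z_i$. For $t_1,t_2>0$, set

$$
a=\alpha-t_1\mu_1-t_2\mu_2,\qquad b_i=\sqrt{t_i\mu_i(\alpha-\mu_i)},\qquad u_i=\frac{b_i}{\alpha-\mu_i}.
$$

Let $M$ be the matrix in the statement with corner entry $a$. It is stable for small $t$. Since $b_iu_i=t_i\mu_i$, the vector $u=(1,u_1,u_2)^\top$ satisfies $Mu=\alpha u$.

Define the $2\times2$ matrix $\Omega_{ij}=(\mathbf 1_{\{i=j\}}-vu_iu_j)/(1-\mu_i\mu_j)$. Equation (4) gives $\mu_i(\Omega b)_i=vu_i$, and hence $b^\top\Omega b=v(t_1+t_2)=v-s$. Therefore

$$
R=\frac{v}{1-\alpha^2}uu^\top+\operatorname{diag}(0,\Omega)
\quad\text{satisfies}\quad R-MRM=\operatorname{diag}(s,1,1).
$$

So $R$ is the stationary covariance. Its first column is $vu/(1-\alpha^2)$, which gives the autocovariance in *i)*.

On the line $t_1+t_2=2\tau$, the value $v$ is constant. The derivative of $a$ along this line at $(\tau,\tau)$ tends to $z_2-z_1\ne0$ as $\tau\downarrow0$. For small $\tau$ we can thus set $a_0=a(\tau,\tau)$ and use $\epsilon=a_0-a$ as a local analytic coordinate on the line. Part *ii)* holds for small $\tau$, since $a_0\to\alpha$, $b_i\to0$ and $\mu_i\to z_i<\alpha$. ∎

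The next step replaces the scalar $\epsilon$ by a graph Laplacian.

**Theorem 1 (All Graphs, One Law).** Let $0<s<\theta$. There are $a_0,c>0$, depending only on $\rho$ and $s$, with the following property. For every $m\ge2$ and every graph $G$ on $S$, with Laplacian $L_G$, there is a connected network $A^G$ on $3m$ nodes such that:

*i)* $A^G$ satisfies Assumption 1, and its nonzero entries are at least $c/m$;

*ii)* $A^G_S=a_0I-\frac cmL_G$;

*iii)* under (2) with $K=sI+r\mathbf 1\mathbf 1^\top$, for any $r\ge0$, the observed law does not depend on $G$.

*Proof.* Take $M(\cdot)$ from Lemma 1, and put

$$
\Pi=\frac{\mathbf 1\mathbf 1^\top}{m},\qquad M^+=\begin{pmatrix}a_0&\delta&\delta\\ \delta&\rho-\delta&0\\ \delta&0&\rho-\delta\end{pmatrix}.
$$

Arrange the nodes in three layers of size $m$, the first being $S$. The spectrum of $L_G$ lies in $[0,m]$. For small $c$ we may therefore define the $(i,j)$ block of $A^G$ as

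$$
M_{ij}\!\left(\tfrac cmL_G\right)+\big(M^+_{ij}-M_{ij}(0)\big)\Pi. \tag{5}
$$

This matrix is symmetric and satisfies *ii)*. Since $L_G\mathbf 1=0$, its row sums are those of $M^+$, namely $\rho$.

We next bound its entries. Entrywise, $|L_G|\le m(I+\Pi)$, so $|(\frac cmL_G)^k|\le(2c)^k(I+\Pi)$. Expanding $M_{ij}$ in a power series shows that (5) is entrywise at least

$$
\big(M_{ij}(0)-c_1c\big)I+\big(M^+_{ij}-M_{ij}(0)-c_1c\big)\Pi,
$$

for all small $c$, with $c_1$ independent of $c$, $m$ and $G$. By Lemma 1 *ii)*, the blocks corresponding to $b_i$ and $\mu_i$ have all entries at least $c/m$ once $c$ is small. The blocks between the two latent layers vanish. In the observed block, edges have weight $c/m$ and diagonal entries are at least $a_0-c$. This proves *i)* and connectedness.

Finally, in each layer use an orthonormal eigenbasis of $L_G$ that contains $\mathbf 1/\sqrt m$. The NDS splits into $m$ independent three-node systems. Along $\mathbf 1$, the interaction matrix is $M^+$ and the noise covariance is $\sigma^2\operatorname{diag}(s+rm,1,1)$. Its observed autocovariance $\gamma_k$ does not involve $G$. Along any other basis vector, with eigenvalue $\ell$, they are $M(c\ell/m)$ and $\sigma^2\operatorname{diag}(s,1,1)$. Lemma 1 now gives

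$$
[R_k]_S=\gamma_k\Pi+\frac{\sigma^2v\alpha^k}{1-\alpha^2}(I-\Pi)
$$

for every $G$. ∎

Taking $r=1-s$ gives equal noise variances and any correlation $r\in(r^\star,1)$. If $G$ is drawn uniformly, every method then classifies each pair correctly with probability exactly $1/2$. This remains true with infinitely many samples and with $\Sigma_x$, $N$ and the edge weight known.

For $m\ge3$, a threshold adapted to the instance does not help either. Structural consistency for the single-edge graphs $\{1,2\}$ and $\{1,3\}$ would require opposite orderings of two entries under the same law.

## Equivalent Systems: Characterization

We now describe pairs of systems with the same observed law. To obtain bounds independent of $N$ later, we allow infinitely many latent coordinates.

A *system* consists of a self-adjoint operator $A$ with $\|A\|\le\rho$ on a real Hilbert space $\mathbb R^m\oplus\mathcal L$, together with $\Sigma=\sigma^2\operatorname{diag}(K,I)$. Let $W$ be the positive semidefinite matrix measure with $[A^k]_S=\int\lambda^k\,dW$. Then

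$$
[R_k]_S=\sigma^2\sum_{i\ge0}\Big([A^{k+2i}]_S+[A^{k+i}]_S(K-I)[A^i]_S\Big)
=\int\frac{\lambda^k}{1-\lambda^2}\,dW(\lambda)\,\Phi(\lambda), \tag{6}
$$

where

$$
\Phi(\lambda)=\sigma^2\Big(I+(1-\lambda^2)(K-I)[(I-\lambda A)^{-1}]_S\Big).
$$

Restricting to the closed span of the vectors $A^kC^\top z$ changes neither $W$ nor $K$. We always make this restriction and call the result *reduced*.

Two systems are *equivalent* if their moments (6) agree. Primes mark the second system, and $C$ denotes the projection onto $\mathbb R^m$ in both. We work under the following condition.

> **(∗)** $K,K'\succeq\theta I$, and either both systems are finite-dimensional or $\|A\|,\|A'\|<\rho$.

**Lemma 2.** For equivalent reduced systems satisfying (∗), there is a bounded invertible $T$ with

$$
TA=A'T,\qquad CT=C,\qquad TR_0C^\top=R_0'C^\top.
$$

*Proof.* By (6) and polynomial approximation, $dW\,\Phi=dW'\,\Phi'$. We claim that $\kappa^{-1}W\preceq W'\preceq\kappa W$ for some finite $\kappa$.

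Suppose $\Phi(\lambda)^\top z=0$, with $z\neq0$ and $|\lambda|\le\rho$. The vector

$$
w=-(1-\lambda^2)(I-\lambda A)^{-1}C^\top(K-I)z
$$

satisfies $Cw=z$, and consequently

$$
(1-\lambda^2)(\sigma^{-2}\Sigma-\theta I)w+(\omega(\lambda)I-\lambda A)w=0. \tag{7}
$$

Both operators in (7) are positive semidefinite, by (∗) and (3). Hence each annihilates $w$.

If $\|A\|,\|A'\|<\rho$, the second operator is positive definite, a contradiction. Thus $\Phi$, and likewise $\Phi'$, is invertible on $[-\rho,\rho]$. Put $\Psi=\Phi\Phi'^{-1}$. The densities of $W,W'$ with respect to $\operatorname{tr}(W+W')$ satisfy $f'=f\Psi=\Psi^\top f$. They have the same range, and each generalized eigenvalue of $(f',f)$ on that range is an eigenvalue of $\Psi^\top$. Since $\Psi$ and $\Psi^{-1}$ are bounded, the claim follows.

In finite dimension, the first operator in (7) forces $w=C^\top z$. The second gives $\lambda Aw=\omega(\lambda)w$. As $\omega(\lambda)>\lambda^2$, the vector $w$ is orthogonal to $\ker(A-\lambda I)$, so $W(\{\lambda\})z=0$. Therefore $\Phi(\lambda)^\top$ is injective on the range of $W(\{\lambda\})$, and $W(\{\lambda\})\Phi(\lambda)$ has that same range. The same holds for the primed system. The finitely many atoms of $W$ and $W'$ thus have equal ranges, which proves the claim.

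For $p(\lambda)=\sum_kz_k\lambda^k$, we have $\|\sum_kA^kC^\top z_k\|^2=\int p^\top dW\,p$. By the claim, the map

$$
\sum_kA'^kC^\top z_k\longmapsto\sum_kA^kC^\top z_k
$$

extends to a bounded invertible operator. Call it $T^\top$. The first two identities follow by transposition. They give $CA'^k(TR_0-R_0')C^\top=0$ for all $k$. The third follows because the primed system is reduced. ∎

Symmetry provides a second intertwiner, since $T^{-\top}A=A'T^{-\top}$. We compare the two through

$$
D=\sigma'^2T^{-\top}-\sigma^2T,\qquad \Delta=R_0'T^{-\top}-TR_0.
$$

Split the interaction operators into observed and latent blocks:

$$
A=\begin{pmatrix}A_S&B^\top\\ B&Y\end{pmatrix},\qquad A'=\begin{pmatrix}A'_S&B'^\top\\ B'&X\end{pmatrix}.
$$

**Property 1. [Intertwining]** We have $DA=A'D$. Since $CT=C$ and $T^{-\top}C^\top=C^\top$,

$$
D=\begin{pmatrix}\nu I&Q^\top\\ P&H\end{pmatrix},\qquad \nu=\sigma'^2-\sigma^2.
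$$

Here $P$ is the lower left block of $-\sigma^2T$, and $Q^\top$ is the upper right block of $\sigma'^2T^{-\top}$.

**Property 2. [Latent support]** Lemma 2 gives $\Delta C^\top=0$ and $C\Delta=CR_0T^\top T^{-\top}-CR_0=0$. Hence $\Delta=\operatorname{diag}(0,Z)$ for some $Z$.

**Property 3. [Lyapunov identity]** The two Lyapunov equations give $\Delta-A'\Delta A=\Sigma'T^{-\top}-T\Sigma$. In blocks,

$$
\begin{pmatrix}-B'^\top ZB&-B'^\top ZY\\ -XZB&Z-XZY\end{pmatrix}
=\begin{pmatrix}\sigma'^2K'-\sigma^2K&K'Q^\top\\ PK&H\end{pmatrix}. \tag{8}
$$

**Property 4. [Latent spectrum]** We have $\|X\|,\|Y\|<\rho$. Only the finite-dimensional case needs an argument. If $Yw=\pm\rho w$ with $w\neq0$, then $(0,w)$ attains an extreme Rayleigh quotient of $A$ and is an eigenvector. It is then orthogonal to every $A^kC^\top z$, which is impossible in a reduced system. The same applies to $X$.

## Identifiability up to the Threshold

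The proof of identifiability reduces to an inequality in two real variables. Define

$$
F(x,y)=\frac{(\omega(x)+xy)(1-xy)}{\rho^2-y^2}-x^2,\qquad \chi(x,y)=xy\big(\theta+(1-\theta)xy\big).
$$

**Lemma 3.** If $|x|,|y|<\rho$, then $F(x,y)>0$ and $F(x,y)F(y,x)>\chi(x,y)^2$.

*Proof.* Write $p=|x|$, $q=|y|$ and $xy=epq$ with $e=\pm1$. By (3), $F(x,y)=F_1+F_2$, where

$$
F_1=\frac{p(1-\rho p)}{\rho-eq},\qquad F_2=\frac{(1-\theta)(p-\lambda_0)^2(1-epq)}{\rho^2-q^2}.
$$

These terms are nonnegative and do not vanish together, so $F>0$. Let $\tilde F_1,\tilde F_2$ be the terms with $p,q$ exchanged. We may assume $\chi\ne0$. Note that $1-\rho p>\rho-p$, and likewise for $q$.

If $e=1$, then $F_1\tilde F_1>pq>\chi^2$.

If $e=-1$, then

$$
F_1\tilde F_2\ge\frac{1-\theta}{4}\,p(1+pq)(q-\lambda_0)^2\ge\frac{1-\theta}{2}\,p^2q^2(q-\lambda_0)^2,
$$

and symmetrically for $F_2\tilde F_1$. Put $d=|p-\lambda_0|+|q-\lambda_0|$. By Cauchy–Schwarz,

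$$
F(x,y)F(y,x)\ge\Big(\sqrt{F_1\tilde F_2}+\sqrt{F_2\tilde F_1}\Big)^2\ge\frac{1-\theta}{2}\,p^2q^2d^2.
$$

On the other hand, $2(\lambda_0^2-pq)=(\lambda_0+p)(\lambda_0-q)+(\lambda_0+q)(\lambda_0-p)$, which is at most $(1+\lambda_0)d$ in absolute value. Since $(1-\theta)(1+\lambda_0)^2=1+\rho$,

$$
0<\chi^2=(1-\theta)^2p^2q^2(\lambda_0^2-pq)^2\le\frac{(1-\theta)(1+\rho)}4\,p^2q^2d^2.
$$

The result follows from $\rho<1$. ∎

**Theorem 2 (Sharp Identifiability).** Consider two systems satisfying Assumptions 1 and 2, of any sizes, with the same observed law. Suppose that either

*i)* $\sigma=\sigma'$ and $K,K'\succeq\theta I$; or

*ii)* $K,K'$ are correlation matrices and $K,K'\succeq\frac12I$.

Then $A_S=A_S'$, $K=K'$ and $\sigma=\sigma'$. The constant in *i)* is optimal for every $\rho$. The constant in *ii)* is the smallest that works for all $\rho$.

*Proof.* Optimality follows from Theorem 1 with $r=1-s$, together with $\theta(\rho)\to1/2$ as $\rho\to1$.

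**Part i).** We prove this for all equivalent reduced systems satisfying (∗). Set

$$
U=-ZBK^{-1},\qquad V=-Z^\top B'K'^{-1},\qquad g=UB^\top,\qquad h=B'V^\top.
$$

By (8), $P=XU$ and $Q=YV$.

Let $\mathsf x$ denote left multiplication by $X$, and $\mathsf y$ right multiplication by $Y$. These maps commute, and $1-\mathsf{xy}$ is invertible by a Neumann series. They are self-adjoint on the space of Hilbert–Schmidt operators, which contains the finite-rank operators $g,h$. In finite dimension, in eigenbases of $X$ and $Y$, they multiply entry $(i,j)$ by the eigenvalues $x_i$ and $y_j$.

Since $\nu=0$, three blocks of $DA=A'D$ read

$$
Q^\top B=B'^\top P,\qquad HB=X^2U-XUA_S,\qquad(\mathsf y-\mathsf x)H=\mathsf yh-\mathsf xg. \tag{9}
$$

By (8), $H=(1-\mathsf{xy})Z$. Hence

$$
(1-\mathsf x^2)Z=H+\mathsf x(\mathsf y-\mathsf x)Z=H+\frac{\mathsf{xy}\,h-\mathsf x^2g}{1-\mathsf{xy}}.
$$

Multiply on the right by $B$ and pair with $U$. Using $ZB=-UK$ and (9), we obtain

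$$
0=\big\langle U,(I-X^2)UK+X^2U-XUA_S\big\rangle+\Big\langle g,\frac{\mathsf{xy}\,h-\mathsf x^2g}{1-\mathsf{xy}}\Big\rangle. \tag{10}
$$

Since $K\succeq\theta I$, the first term is at least

$$
\langle U,\omega(X)U-XUA_S\rangle=\sum_\pm\Big\langle U,\frac{\omega(X)\pm\rho X}{2\rho}\,U\,(\rho I\mp A_S)\Big\rangle.
$$

The factors $\omega(X)\pm\rho X$ are positive semidefinite by (3). Taking Schur complements in $\rho I\mp A\succeq0$ gives $\rho I\mp A_S\succeq B^\top(\rho I\mp Y)^{-1}B$. The last sum is therefore at least

$$
\sum_\pm\Big\langle g,\frac{\omega(\mathsf x)\pm\rho\mathsf x}{2\rho(\rho\mp\mathsf y)}g\Big\rangle=\Big\langle g,\frac{\omega(\mathsf x)+\mathsf{xy}}{\rho^2-\mathsf y^2}g\Big\rangle.
$$

Insert this bound in (10). The same argument, applied to the transposes of (8) and of $DA=A'D$, gives the inequality with $(g,\mathsf x)$ and $(h,\mathsf y)$ exchanged. Adding the two yields

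$$
0\ge\Big\langle g,\frac{F(\mathsf x,\mathsf y)}{1-\mathsf{xy}}g\Big\rangle+\Big\langle h,\frac{F(\mathsf y,\mathsf x)}{1-\mathsf{xy}}h\Big\rangle+2\Big\langle g,\frac{\mathsf{xy}}{1-\mathsf{xy}}h\Big\rangle. \tag{11}
$$

The first identity in (9) shows that

$$
\langle g,\mathsf{xy}\,h\rangle=\langle PB^\top,B'Q^\top\rangle=\langle B'^\top P,Q^\top B\rangle=\|B'^\top P\|_F^2\ge0.
$$

Subtract $2(1-\theta)$ times this quantity from the right side of (11). The inequality persists, and the numerator $\mathsf{xy}$ in its last term becomes $\chi(\mathsf x,\mathsf y)$. By Lemma 3 and Property 4, the matrix

$$
\frac1{1-xy}\begin{pmatrix}F(x,y)&\chi(x,y)\\ \chi(x,y)&F(y,x)\end{pmatrix}
$$

is positive definite on the compact joint spectrum of $(\mathsf x,\mathsf y)$. The spectral theorem forces $g=h=0$.

Now $\langle U,UK\rangle=-\langle g,Z\rangle=0$, so $U=0$. Then $ZB=0$, and (8) gives $K=K'$. Also $P=0$, so $TC^\top=C^\top$ and

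$$
A'_S=CA'TC^\top=CTAC^\top=A_S.
$$

**Part ii).** The systems are finite-dimensional, and (∗) holds because $\theta<1/2$. Let $E=\Delta-A'\Delta A$. Since $\operatorname{tr}K=\operatorname{tr}K'=m$, the right side of (8) gives

$$
\begin{aligned}
\langle D,E\rangle&=m\nu^2+\langle P,PK\rangle+\langle Q,QK'\rangle+\|H\|_F^2\\
&\ge\tfrac12\big(m\nu^2+\|D\|_F^2+\|H\|_F^2\big).
\end{aligned} \tag{12}
$$

Put $J=(I-A^2)^{1/2}$ and $J'=(I-A'^2)^{1/2}$. Property 1 implies $D-A'DA=J'DJ$. Thus

$$
\langle D,E\rangle=\langle D,J'\Delta J\rangle\le\tfrac12\|D\|_F^2+\tfrac12\|J'\Delta J\|_F^2.
$$

The latent block of $J^2$ is $I-Y^2-BB^\top$, which lies between $0$ and $I-Y^2$. The analogous bound holds for $J'^2$. By Property 2 and $(1-x^2)(1-y^2)\le(1-xy)^2$,

$$
\|J'\Delta J\|_F^2\le\langle Z,(1-\mathsf x^2)(1-\mathsf y^2)Z\rangle\le\|(1-\mathsf{xy})Z\|_F^2=\|H\|_F^2.
$$

Comparison with (12) gives $\nu=0$, and part *i)* applies. ∎

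**Remark 1 (Exogenous interventions).** Let $\sigma^2$ be given. Inject independent white noise of variance $\sigma_\xi^2$ at the observed nodes only, so that $K$ becomes $K+(\sigma_\xi^2/\sigma^2)I$. The class of all networks and all correlation matrices $K$ is then identifiable if and only if

$$
\sigma_\xi^2\ge\theta\sigma^2.
$$

Sufficiency is Theorem 2 *i)*. Necessity follows from Theorem 1, starting from $K=(1-r)I+r\mathbf 1\mathbf 1^\top$ with $r$ close to $1$. The intervention of Santos et al. (2024a, Remark 1) covers general covariances, but acts on every node and needs a variance proportional to $1/A^+_{\min}$.

**Remark 2 (Unequal variances).** Part *i)* does not constrain the diagonal of $K$. For uncorrelated noise, the observed variances may be unknown and unequal, provided each is at least $\theta$ times the given latent variance. Theorem 1 with $r=0$ shows that this factor is exact too.

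## Structural Consistency at Any Network Size

Part *i)* was also proved for infinite systems. Compactness then turns it into a finite-sample guarantee that tolerates small errors in Assumption 2.

**Theorem 3 (Uniform Recovery).** Fix $m,\rho,\beta,\sigma^2$, a level $s>\theta$ and $a>0$. There are $\eta,c_2>0$ and an estimator $\mathcal F^{(n)}$ based on $n$ observed samples, depending only on these parameters, with the following property. Let $N$ be arbitrary and let $A$ satisfy Assumption 1. Let $\Sigma_x$ be entrywise within $\eta$ of a matrix (2) in which $K\succeq sI$ is a correlation matrix. Then

$$
\mathbb P\big(\|\mathcal F^{(n)}-A_S\|_{\max}\ge a/2\big)\le c_2/n.
$$

If the observed edges have weight at least $a$, the estimator is structurally consistent with threshold $a/2$.

*Proof.* Let $\mathcal P$ consist of the pairs $(W,K)$ in which $K$ is as stated and $W$ is a positive semidefinite matrix measure on $[-\rho,\rho]$ of total mass $I$. This set is compact in the weak topology. Both $A_S=\int\lambda\,dW$ and the moments (6) are continuous on it, since the series in (6) converges uniformly.

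Each pair is realized by a reduced system: take multiplication by $\lambda$ on $L^2(W)$, with $\mathbb R^m$ embedded as the constants. Choose $\rho_1\in(\rho,1)$ with $\theta(\rho_1)\le s$. Then (∗) holds with $\rho_1$ in place of $\rho$, so the moments determine $A_S$ on $\mathcal P$.

Let $d_j$ be the largest entrywise difference between the moments of lags $0,\dots,j$. In $\mathcal P^2$, the compact set $\{\|A_S-A_S'\|_{\max}\ge a/2\}$ is covered by the increasing open sets $\{d_j>1/j\}$. Hence, for some $j$,

$$
d_j\le1/j\quad\Longrightarrow\quad\|A_S-A_S'\|_{\max}<a/2.
$$

Fix a finite $1/(3j)$-net of $\mathcal P$ for $d_j$. Subtract the offset from the empirical moments, select the nearest net point, and output its $A_S$. The error is below $a/2$ whenever these empirical moments are within $1/(3j)$ of the moments of the true pair $(W,K)$.

The rows of $A^i$ have $\ell^1$ norm $\rho^i$, so the perturbation of $\Sigma_x$ changes each moment entry by at most $\eta/(1-\rho^2)$. Take $\eta=(1-\rho^2)/(6j)$. Moreover, the entries of $R_k$ are bounded by $(\beta+\sigma^2+\eta)\rho^k/(1-\rho^2)$. The Gaussian fourth-moment formula then bounds the variance of each empirical entry by $O(1/n)$, uniformly in $N$. Chebyshev's inequality and a union bound over the $(j+1)m^2$ entries finish the proof. ∎

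**Remark 3 (Correlations with latent nodes).** The tolerance $\eta$ must depend on $a$, so Assumption 2 cannot simply be dropped from Theorem 2. To see this, take $\alpha=\rho/2$, $\mu\in\{0,\alpha/2\}$, $d=\alpha-\mu$, and

$$
M=\begin{pmatrix}\alpha-du^2&du\\ du&\mu\end{pmatrix},\qquad
R=\frac{v}{1-\alpha^2}\begin{pmatrix}1&u\\ u&u^2\end{pmatrix}+\operatorname{diag}(0,\Omega),\qquad \Omega=\frac{1-vu^2}{1-\mu^2}.
$$

The matrix $\Sigma_-=R-MRM$ has diagonal $(v-d^2u^2\Omega,\,1)$ and off-diagonal entry $O(u)$. As $v\downarrow1$, choose $u\downarrow0$ so that its diagonal is $(1,1)$. For both values of $\mu$, the first node has autocovariance $v\alpha^k/(1-\alpha^2)$. Yet $\alpha-M_{11}\sim(v-1)(1-\mu^2)/d$ differs between them.

Let $M^+$ be the $2\times2$ matrix with row sums $\rho$ and both diagonal entries equal to the larger $M_{11}$. With $m=2$, use the networks $M^+\otimes\Pi+M\otimes(I-\Pi)$ and the noise covariances $I\otimes\Pi+\Sigma_-\otimes(I-\Pi)$. Both satisfy Assumption 1, with unit variances and arbitrarily small correlations. They have the same observed law, and exactly one contains the observed edge.

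## Concluding Remarks

For noise heterogeneity among the observed nodes, condition (1) can be replaced by $K\succeq\theta(\rho)I$ once the background is given, and $\theta(\rho)$ cannot be lowered. Below this level, all $2^{\binom m2}$ graphs can share one observed law, so no choice of features or classifier can extend the guarantee.

Three matters remain open. First, our positive results take $\beta$ as given, which (1) does not require. Second, when $\sigma^2$ is unknown and $\rho$ is fixed, we locate the threshold only within $[\theta(\rho),1/2]$. Third, the constants in Theorem 3 come from compactness, and we do not claim that its estimator is computationally efficient.

## References

- Anderson, B. D. O. 1969. The inverse problem of stationary covariance generation. *Journal of Statistical Physics* 1.
- Chen, Y.; Wang, Z.; and Shen, X. 2022. An unbiased symmetric matrix estimator for topology inference under partial observability. arXiv:2203.15500.
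- Geiger, P.; Zhang, K.; Gong, M.; Janzing, D.; and Schölkopf, B. 2015. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*. arXiv:1411.3972.
- Glover, K.; and Willems, J. C. 1974. Parametrizations of linear dynamical systems: canonical forms and identifiability. *IEEE Transactions on Automatic Control* 19.
- Hayden, D.; Yuan, Y.; and Gonçalves, J. 2017. Network identifiability from intrinsic noise. *IEEE Transactions on Automatic Control*. arXiv:1310.0375.
- Machado, S.; et al. 2023. Recovering the graph underlying networked dynamical systems under partial observability: a deep learning approach. *AAAI*. arXiv:2208.04405.
- Matta, V.; Santos, A.; and Sayed, A. H. 2020. Graph learning under partial observability. *Proceedings of the IEEE* 108(11).
- Santos, A.; Rente, D.; Seabra, R.; and Moura, J. M. F. 2024a. Learning the causal structure of networked dynamical systems under latent nodes and structured noise. *AAAI*. arXiv:2312.05974.
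- Santos, A.; Rente, D.; Seabra, R.; and Moura, J. M. F. 2024b. Inferring the graph of networked dynamical systems under partial observability and spatially colored noise. *ICASSP*. arXiv:2312.11324.
- Veedu, M. S.; and Salapaka, M. V. 2023. Topology identification under spatially correlated noise. *Automatica*. arXiv:2012.04175.
- Vicente, A. L. G.; and Salehkaleybar, S. 2026. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.
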